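\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\su}{\mathrm{sup}}
\newcommand{\se}{\mathrm{semi}}
\newcommand{\pr}{\mathrm{prop}}

\title{Following EM Safely:\\ Finite-Sample Guarantees and Optimal Gains\\ for Semi-Supervised Likelihood Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation maximization (EM) gains much from unlabeled data when the model is right and can lose much when it is wrong. Contrastive pessimistic estimation never loses, but its guarantee concerns the training set, and we show that in large samples it leaves the classifier exactly unchanged. We prove that the gains of EM are compatible with an exact guarantee on test data. For exponential family classifiers such as LDA, QDA, and naive Bayes, we construct an estimator whose expected test log-likelihood is never below the supervised one, for every distribution and all sample sizes. With plentiful unlabeled data, it is semiparametrically efficient when EM is biased, and it adopts the EM classifier with limiting probability $1-\alpha$ when the model is right. For two equiprobable Gaussian classes in $d$ dimensions, $\alpha=\exp(-(1+o(1))d^2/(4\lambda))$, where $\lambda\le1$ is the largest fraction of missing information. No learner with the guarantee has a better exponent. A second estimator is efficient and improves the expected log-likelihood at every test point simultaneously.
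\end{abstract}

\section{Introduction}

Maximum likelihood (ML) has been applied to partly labeled samples since the 1960s \cite{hartley}, nowadays mostly through EM \cite{dlr}. If the model is correct, a large unlabeled sample can determine the classifier far more accurately than the labels do \cite{oneill}. If it is not, that same sample can pull the estimate to a solution much worse than the supervised one \cite{cozman}. The user does not know which case applies.

Loog's maximum contrastive pessimistic likelihood (MCPL) estimator \cite{loog} is an answer to this dilemma. Whatever the missing labels are, its log-likelihood on the full training set is at least the supervised one, and for linear discriminant analysis (LDA) it is almost surely larger. Loog's discussion leaves open what can be proved on test data, for other exponential families and mixtures, and about the error rate. Behind these issues lies one question: how much of what EM offers can be kept by a learner that is not allowed to lose?

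In this work, we show that nearly all of it can be kept, and for LDA we determine the exponent of what must be given up. Our guarantee holds in expectation on test data, at every sample size, with no remainder term and no assumption that the model fits.

The construction starts from the statistics of a generative model that do not involve the label. Correcting these with unlabeled data gives a gain that is certain, though it does nothing for the classifier. We spend this gain. An exceedingly small part pays for the rare failures of a pilot sample, which buys semiparametric efficiency. The rest pays for following EM whenever EM stays within an explicit distance of the efficient estimate. LDA has about $d^2/2$ label-free parameters and only of order $d$ that determine the classifier, so this distance is large.

\subsection{Outline}

Section \ref{s:back} gives the setting and reviews earlier work. Section \ref{s:point} develops guarantees that hold at every test point, first for a broad class of learners and then for an efficient estimator. Section \ref{s:em} contains the main results, Theorems \ref{t:em} and \ref{t:low}, on following EM. Section \ref{s:lda} works out LDA and compares with MCPL. Section \ref{s:disc} discusses limitations and Section \ref{s:conc} concludes.

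\section{Background and Preliminaries}\label{s:back}

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n=N+M$, be independent draws from a distribution $P$ on $\mathbb R^d\times\{1,\dots,K\}$. Labels are observed only for $i\le N$. A supervised and a semi-supervised learner return joint densities $p_\su$ and $p_\se$. The gain at a test point $z$ is
\[
\Gamma(z)=E\big[\log p_\se(z)-\log p_\su(z)\big],
\]
where the expectation is over the training data and any randomization of the learner.

\begin{defn}
A semi-supervised learner is \emph{safe} if $\int\Gamma\,dP\ge0$ for all $P$, $N$, and $M$. It is \emph{pointwise safe} if $\Gamma(z)\ge0$ for all $z$, $P$, $N$, and $M$.
\end{defn}

In the first notion, $P$ ranges over the distributions under which the model's sufficient statistic is integrable. The second also covers test distributions that differ from $P$.

\subsection{EM and Its Safeguards}

The harm that misspecification does to EM is documented in \cite{cozman}, and reweighting to remove its bias is studied in \cite{fox}. Staying near a reliable estimate while profiting from an uncertain model is an old idea \cite{hodges,efronmorris,bickel}, and our acceptance rule is of that type. Its limits are usually shown by two-point arguments \cite{brownlow}, as is our lower bound. Those works concern parametric models or asymptotic risk, whereas we need an exact comparison under every distribution.

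\subsection{Asymptotically Safe Corrections}

Density-ratio weighting \cite{soko,kawakita} does at least as well as supervised learning asymptotically. Unbiased risk corrections are studied in \cite{schmutz,hirose}. Xu, Witten, and Shojaie \cite{xu} derive the general semi-supervised efficiency bound and attain it by subtracting an estimated conditional influence function. Our correction has this familiar form. Estimating such a correction has a cost, however, and it can make the finite-sample performance worse than supervised \cite{mani}. We show that generative models can pay this cost.

\subsection{Pessimistic Estimation}

MCPL grew out of moment-constrained and implicitly constrained LDA \cite{loog14,iclda}, and it has been applied to sum-product networks \cite{trapp}. Krijthe and Loog \cite{limits} prove that no improvement valid for all labelings exists for decreasing margin losses, and they suggest guarantees in expectation as an alternative. Such guarantees do not follow from those on the training set. For a single Gaussian class with known mean, MCPL is ML on a larger sample, and the expected test log-likelihood of ML can decrease with the sample size \cite{lvm}.

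\subsection{Exponential Family Classifiers}\label{s:model}

Except in Subsection \ref{s:tilt}, the model is a minimal exponential family with an open parameter set \cite{brown},
\[
p_\theta(x,y)=\exp\big(\theta\cdot T(x,y)-A(\theta)\big),\qquad T=\big(h(x),f(x,y)\big)\in\mathbb R^J,\quad \theta=(\gamma,\beta),
\]
with respect to the product of a measure on the features and counting measure on the labels. The \emph{label-free} statistic $h$ has at least one coordinate, and no nonzero linear combination of $f$ is almost everywhere free of $y$. The posterior, and hence the classifier, is determined by $\beta$. For LDA, $h$ lists the entries of $x$ and the distinct entries of $xx^T$, and $f$ lists $1_{y=k}$ and $1_{y=k}x$ for $k<K$.

The map $\nabla A$ is a diffeomorphism onto an open convex set $\Omega$, and we take the sample space to be such that $T$ lies in its closure. For $\tau\in\Omega$, let $\theta(\tau)$ be the parameter with mean $\tau$ and $H(\tau)$ the covariance of $T$ under it. The supervised estimate is $\theta_\su=\theta(\tau_\su)$, with
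\[
\tau_\su=\frac{\nu\tau_0+\sum_{i\le N}T(z_i)}{N+\nu}.
\]
Here $\tau_0\in\Omega$ is fixed and $\nu>0$ may be arbitrarily small. Some such regularization is needed, since otherwise a class that is missing from the sample makes the expected test log-likelihood $-\infty$.

We assume that there is a constant $c$ with the following properties.
\begin{itemize}
\item[(A1)] $|f(x,y)|\le c(1+|h(x)|)$.
\item[(A2)] If $b\ge2$ and $|h(x_i)|\le b$ for all $i\le N$, then $E_{p_\su}e^{|h|/b^c}\le2$ and $|\theta_\su|\le(Nb)^c$.
\end{itemize}
These are conditions on the model, not on $P$. For LDA and quadratic discriminant analysis (QDA), the squared class means and the covariances are $O(b)$, while the priors and the covariance eigenvalues are at least of order $1/N$. This gives (A2). The nearest mean classifier and Gaussian, Bernoulli, and Poisson naive Bayes are checked in the same way.

We repeatedly use one elementary bound. If $Ee^{|T|/R}\le2$ with $R\ge1$, then
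\begin{equation}\label{e:cum}
\text{the first three derivatives of } a\mapsto\log Ee^{a\cdot T}\text{ are }O(R^3)\text{ for }|a|\le 1/(2R).
\end{equation}
Indeed, $E|T|^je^{a\cdot T}=O(R^j)$ there, and $Ee^{a\cdot T}\ge2^{-1/2}$ by Jensen's inequality.

Throughout, $L=\exp(\sqrt{\log N})$, so that every fixed power of $L$ is $N^{o(1)}$. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every $a$. In all safety arguments, $O(\cdot)$ and $o(\cdot)$ depend only on the model, $\nu$, and $\tau_0$, and never on $P$ or $M$. We write $|a|_H^2=a^THa$.

\section{Guarantees at Every Test Point}\label{s:point}

Consider an estimate of the form $p_\se=p_\su e^{g}/Z$, with $Z=E_{p_\su}e^g$ and $g$ a data-dependent function. If $Eg(z)=0$ for every $z$, then
\begin{equation}\label{e:id}
\Gamma(z)=-E\log Z\qquad\text{for every }z.
\end{equation}
This is a form of the bias--variance decomposition of the log-loss \cite{heskes}. The test point has disappeared from the right-hand side, so what remains is to find unbiased tilts $g$ with a small normalizer.

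\subsection{A Gain That Is Certain}\label{s:tilt}

In this subsection, the supervised learner can be any deterministic algorithm with the following property. For some function $h(x)$ and constants $c_0$ and $\kappa>0$,
\begin{equation}\label{e:match}
E_{p_\su}h=c_0+\kappa\bar h_N,\qquad E_{p_\su}e^{a\cdot h}<\infty\ \text{ for $a$ near }0.
\end{equation}
Here $\bar h_N$ and $\bar h_n$ denote the averages over the labeled features and over all features. Put
\[
D_0=\bar h_n-\bar h_N,\qquad g_0(x)=t\,D_0\cdot\big(h(x)-c_0-\kappa\bar h_n\big).
\]
As a function of $t$, $\log Z$ is convex, vanishes at $0$, and has derivative $-\kappa|D_0|^2$ there.

We choose $t$ pessimistically. The observed features have finitely many orderings and labelings. Let $t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that, for all of them,
\begin{equation}\label{e:step}
\log Z\le-\tfrac12t\kappa|D_0|^2,\qquad t|D_0|\big(1+|c_0+\kappa\bar h_n|+\kappa|D_0|\big)\le1.
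\end{equation}
The second condition ensures integrability, because it gives $|g_0|\le1+|h|$ and, by convexity, $|\log Z|\le1$.

Now $t$ and $\bar h_n$ depend only on the unordered collection of features. Given that collection, all orderings are equally likely, so $D_0$ has mean zero. Thus $Eg_0(x)=0$, and \eqref{e:id} yields the following.

\begin{thm}\label{t:base}
Under \eqref{e:match}, for all $N,M\ge1$ and all $P$, the tilt $g_0$ has the same gain $\Gamma_0$ at every test point, and $\Gamma_0\ge\frac12\kappa E[t|D_0|^2]$. In particular, $\Gamma_0>0$ unless $h(x)$ is almost surely constant.
\end{thm}

No concavity is involved. Condition \eqref{e:match} holds for the models of Subsection \ref{s:model}. It also holds, with $c_0=0$ and $\kappa=1$, after any M-step of EM when every class is a mixture of members of an exponential family with statistic $h$. The tilted density then belongs to the same mixture model. In that case $g_0$ also averages to zero over the training features, so the training log-likelihood increases by $-n\log Z>0$ for every labeling as soon as $D_0\ne0$. This gives the strict improvements for exponential families and mixtures anticipated in \cite[Section 6.5]{loog}.

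The tilt $g_0$ does not change the posterior. For us it is a budget, with which we now pay for changes that do.

\subsection{An Efficient Tilt}\label{s:con}

We return to the models of Subsection \ref{s:model}. Assume $N/L\le M\le N^2$.

Call the first $k=2\lfloor\sqrt N\rfloor$ labeled points the \emph{pilot}. Let $S$ denote the other $N-k$ labeled points and $U$ the unlabeled ones. Fix partitions of $\mathbb R^d$ into at most $L$ cells, such that the diameters of the cells meeting any given ball tend to zero with $N$. A fine grid on a slowly growing cube, together with the complement of that cube, will do.

Let $\tilde\tau$ be the pilot mean of $T$ and $\tilde H=H(\tilde\tau)$. Let $\tilde m(x)$ be the pilot mean of $T$ in the cell of $x$, or zero if that cell is empty. With $\widetilde\Cov$ the empirical covariance on the pilot, put
\[
W=\tr\big(\tilde H^{-1}\widetilde\Cov(T)\big),\qquad V=\tr\big(\tilde H^{-1}\widetilde\Cov(\tilde m)\big).
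\]
These measure the total variation of $T$ and the part explained by the features, and $0\le V\le W$.

Let $B=\{x:|h(x)|\le L\}$. We say that the \emph{gate is open} if the following hold.
\begin{itemize}
\item[(G1)] All $n$ feature vectors lie in $B$.
\item[(G2)] The ball of radius $1/L$ around $\tilde\tau$ lies in $\Omega$. On this ball, $H$ is $L$-Lipschitz, its eigenvalues are in $[1/L,L]$, and $E_{p_{\theta(\tau)}}e^{|h|/\sqrt L}\le2$.
\item[(G3)] $V\ge1/L$, and on each half of the pilot the empirical covariance of $h$ has trace at least $1/L$.
\end{itemize}

Suppose the gate is open. For $k\le j\le N$, let $\mu_j$ be the average of $\tilde m(x_i)$ over $j<i\le n$, and set
\[
G_j=\frac{M}{N-k}\tilde H^{-1}(\mu_j-\mu_k),\qquad\text{so that}\qquad G_N=\frac{M}{n-k}\tilde H^{-1}(\bar m_U-\bar m_S).
\]
Here $\bar m_U$ and $\bar m_S$ are the averages of $\tilde m$ over $U$ and $S$.

Given the pilot and the unordered collection of the other points, $G_j$ is the usual martingale of sampling without replacement \cite{serfling}. Since $n-j\ge M$, its increments are at most $N^{-1+o(1)}$. Stop it when $|G_j|$ first exceeds $N^{-2/5}$, and otherwise at $j=N$. Call the stopped value $G$.

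The gate depends only on what we conditioned on, so $E[G\,1_{\text{gate open}}]=0$. Moreover, $|G|\le2N^{-2/5}$ for large $N$. By (A1), (A2), and \eqref{e:cum}, the tilt $G\cdot T$ then has $|\log Z|\le1$. In particular, $\theta_\su+G$ is a valid parameter.

\begin{defn}[Efficient tilt estimator]\label{d:eff}
Let $N_0$ be a sufficiently large constant, depending only on the model, $\nu$, and $\tau_0$. If $N<N_0$ or $M<N/L$, use Theorem \ref{t:base}. Otherwise, keep at most $N^2$ unlabeled points. With probability $1/N$, use Theorem \ref{t:base}. With the remaining probability, return $\theta_\su+G$ if the gate is open and $\theta_\su$ if it is not.
\end{defn}

\subsection{Safety}\label{s:safe}

Let $I$ be the event (G1). Given $I$, the data are independent draws from $P_B$, which is $P$ conditioned on $x\in B$. Write $E_B$ and $\Cov_B$ for moments under $P_B$, and $\tau_B=E_BT$. Under $P_B$, $T$ is bounded by $O(L)$.

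Call the pilot \emph{representative} if its means of $TT^T$, and of $1_Q$ and $T1_Q$ for every cell $Q$, are within $N^{-1/5}$ of their $P_B$-expectations. By Hoeffding's inequality, given $I$, this fails with probability at most $\delta=\exp(-N^{1/10-o(1)})$.

\begin{lem}\label{l:core}
Condition on $I$ and on a representative pilot for which the gate is open. The normalizer of the tilt $G\cdot T$ then satisfies
\[
-E\log Z=\tfrac12\sigma V+O(N^{-11/10+o(1)}),\qquad \sigma=\frac{M}{(n-k)(N-k)}.
\]
\end{lem}

To see this, note first that $\tilde m$ is constant on cells and that $\widetilde\Cov(\tilde m,T)=\widetilde\Cov(\tilde m)$. Summing over the cells shows that, up to errors $O(N^{-1/5+o(1)})$, we have $\tilde\tau\approx\tau_B$ and
\begin{equation}\label{e:tr}
\begin{gathered}
\tr\big(\tilde H^{-1}\Cov_B(\tilde m,T)\big)\approx\tr\big(\tilde H^{-1}\Cov_B(\tilde m)\big)\approx V,\\
\tr\big(\tilde H^{-1}\Cov_B(T-\tilde m)\big)\approx W-V.
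\end{gathered}
\end{equation}

Let $\mathcal T$ be the event that $G=G_N$, that $\bar T_S$ and $\bar m_S$ are within $N^{-9/20}$ of their expectations, and that $\bar m_U$ is within $M^{-9/20}$ of its expectation. By the inequalities of Azuma and Hoeffding, its complement has negligible probability. On $\mathcal T$, using (G2) for the last relation,
\begin{equation}\label{e:typ}
\begin{gathered}
|G|\le N^{-9/20+o(1)},\qquad \tau_\su=\bar T_S+O(N^{-7/10+o(1)}),\\
H(\tau_\su)=\tilde H+O(N^{-1/5+o(1)}).
\end{gathered}
\end{equation}
A Taylor expansion, with the remainder controlled by \eqref{e:cum}, therefore gives on $\mathcal T$
\[
\log Z=G_N\cdot\bar T_S+\tfrac12|G_N|^2_{\tilde H}+O(N^{-11/10+o(1)}).
\]
Off $\mathcal T$, all terms are bounded by $N^{o(1)}$, so the same relation holds in expectation. Finally, $S$ and $U$ are independent samples from $P_B$. Hence
\[
E[G_N\cdot\bar T_S]=-\sigma\tr\big(\tilde H^{-1}\Cov_B(\tilde m,T)\big),\qquad
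E|G_N|^2_{\tilde H}=\sigma\tr\big(\tilde H^{-1}\Cov_B(\tilde m)\big),
\]
and the lemma follows from \eqref{e:tr}.

Since $\sigma V\ge N^{-1-o(1)}$, representative pilots contribute a positive amount to \eqref{e:id} once $N\ge N_0$. The other pilots have to be paid for, also when $P$ is such that $\Gamma_0$ is tiny. This is the purpose of the second part of (G3).

Let $v=\tr\Cov_B(h)$. Given $I$, Markov's inequality shows that each half of the pilot passes (G3) with probability at most $Lv$. The probability that the gate opens on a pilot that is not representative is thus at most
\[
\min\{\delta,(Lv)^2\}\le Lv\sqrt\delta .
\]
On the other hand, on $I$, (A2) and \eqref{e:cum} show that \eqref{e:step} holds for all $t\le L^{-c'}$, with $c'$ a constant. Also, $E[|D_0|^2\mid I]=Mv/(nN)$. Theorem \ref{t:base} then gives $\Gamma_0\ge P(I)\,v\,N^{-1-o(1)}$. A misleading pilot costs at most $1$, but we allow a cost of $2$ for later use. For $N\ge N_0$, the total gain is at least
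\begin{equation}\label{e:budget}
\frac{\Gamma_0}{N}-2P(I)\,Lv\sqrt\delta\ \ge\ \frac{\Gamma_0}{2N}.
\end{equation}

\subsection{Efficiency}\label{s:eff}

Now fix $P$ and let $N\to\infty$ with $M/n\to\rho\in(0,1]$. Call $P$ \emph{regular} if $\tau^*=ET\in\Omega$, $h(x)$ is not almost surely constant, and $Ee^{|h|^a}<\infty$ for some $a>0$. The model need not contain $P$. Put
\[
\theta^*=(\gamma^*,\beta^*)=\theta(\tau^*),\qquad H=H(\tau^*),\qquad m(x)=E[T\mid x].
\]

For regular $P$, the probability of $x\notin B$ is negligible, so $P(I)\to1$. As $\tilde\tau\to\tau^*$ in probability, (G2) holds with probability tending to one. Partitioning estimates are universally consistent when the cells shrink locally and their number is $o(k)$ \cite[Theorem 4.2]{gyorfi}, so $\tilde m\to m$ in $L^2(P)$, in probability. With \eqref{e:tr}, this gives
\begin{equation}\label{e:VW}
V\to\tr(H^{-1}\Cov m),\qquad W\to\tr(H^{-1}\Cov T)
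\end{equation}
in probability. The first limit is positive because $h$ is part of $m$. So, with probability tending to one, the gate is open and the estimate is $\theta_\su+G_N$.

The pilot is independent of $S$ and $U$. Replacing $\tilde m$ by $m$ in $G_N$ therefore changes it by $o_P(N^{-1/2})$, and
\[
\theta_\se-\theta^*=H^{-1}\Big[\frac1N\sum_{i\le N}\big(T(z_i)-\tau^*-\rho\,m(x_i)\big)+\frac\rho M\sum_{i>N}m(x_i)\Big]+o_P(N^{-1/2}).
\]
The central limit theorem and \eqref{e:budget} complete the proof of our second result.

\begin{thm}\label{t:eff}
The efficient tilt estimator lies in the model and is pointwise safe. For all $N,M\ge1$ and all $P$, its gain is the same at every test point, and it is positive unless $h(x)$ is almost surely constant. For regular $P$ and $M/n\to\rho>0$,
\[
\sqrt N(\theta_\se-\theta^*)\ \Rightarrow\ \mathcal N\big(0,\ H^{-1}(\Cov T-\rho\Cov m)H^{-1}\big).
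\]
\end{thm}

The supervised estimate has this limit with $\rho=0$. The covariance above is the semiparametric efficiency bound for regular estimators of $\theta^*$ \cite[Theorems 3.1 and 4.1]{xu}. Exact safety under every test distribution thus has no first-order cost.

\section{Following EM}\label{s:em}

When the model is correct, EM does better than the semiparametric bound, because it relies on the model for the feature distribution. We now show that a safe learner can do so too.

Let $\beta_\pr$ be any \emph{proposal} for the classifier, computed in any way from all available data. The case we have in mind is the maximizer of the semi-supervised likelihood that EM climbs. Suppose the model is correct and the feature distribution identifies it up to a permutation of the classes, with nonsingular information. Under the usual regularity conditions, that maximizer has error $O_P(M^{-1/2})$, far below $N^{-1/2}$ when $M\ge N^2$ (cf.\ \cite{oneill}).

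\begin{defn}[Guarded estimator]\label{d:guard}
Proceed as in Definition \ref{d:eff}, with one change when $M\ge N^2$ and that definition would return $\theta_1=(\gamma_1,\beta_1)=\theta_\su+G$. Let $D\in\mathbb R^J$ minimize $|D|_{\tilde H}$ among the vectors with $\beta$-block $\beta_\pr-\beta_1$. \emph{Accept} the proposal if
\[
\sqrt N\,|D|_{\tilde H}\ \le\ r=\big(1-\tfrac1L\big)\big(\sqrt W-\sqrt{W-V}\big).
\]
In that case return $p_{\theta_1}e^{D\cdot T}/Z_B$ on $B$ and $p_{\theta_1}$ off $B$, where $Z_B=E_{p_{\theta_1}}[e^{D\cdot T}\mid B]$. Otherwise return $p_{\theta_1}$.
\end{defn}

The output is a probability density. After acceptance, its posterior is exactly that of the proposal on $B$, a set that for regular $P$ has all but negligible probability. The restriction to $B$ protects against outliers too rare to have been observed.

\subsection{Safety for Every Proposal}

Set $D=0$ if the proposal is rejected. Then always $|D|\le N^{-1/2+o(1)}$. Averaged over a test point from $P$, the change from $p_{\theta_1}$ adds
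\begin{equation}\label{e:extra}
P(x\in B)\,\big(D\cdot\tau_B-\log Z_B\big)
\end{equation}
to the log-likelihood. For $N\ge N_0$, this is at most $1$ in absolute value.

Condition as in Lemma \ref{l:core}, now with $N^2$ unlabeled points retained, and let $\tau_1=\nabla A(\theta_1)$. On $\mathcal T$, \eqref{e:cum} and \eqref{e:typ} give
\[
\tau_1=\bar T_S+\tilde HG+O(N^{-13/20+o(1)}),\qquad \tilde HG=E_B\tilde m-\bar m_S+O(N^{-9/10}).
\]
Therefore
\[
\tau_B-\tau_1=\xi+O(N^{-13/20+o(1)}),\qquad \xi=E_B(T-\tilde m)-(\bar T_S-\bar m_S).
\]
On $\mathcal T$, the point $\tau_1$ lies in the ball of (G2), so $p_{\theta_1}$ gives the complement of $B$ probability at most $2e^{-\sqrt L}$. This is negligible, and by the Cauchy--Schwarz inequality so is the effect of conditioning on $B$ in $Z_B$. Another use of \eqref{e:cum} yields
\[
\log Z_B=D\cdot\tau_1+\tfrac12|D|^2_{\tilde H}+O(N^{-6/5+o(1)}).
\]
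However $D$ depends on the data, we thus have on $\mathcal T$ that
\[
D\cdot\tau_B-\log Z_B\ \ge\ -\frac r{\sqrt N}\,|\xi|_{\tilde H^{-1}}-\frac{r^2}{2N}-O(N^{-11/10+o(1)}).
\]
By \eqref{e:tr}, $E|\xi|^2_{\tilde H^{-1}}=(W-V+O(N^{-1/5+o(1)}))/N$. The conditional expectation of \eqref{e:extra} is hence at least
\[
-\frac{2r\sqrt{W-V}+r^2}{2N}-O(N^{-11/10+o(1)}).
\]
The factor $P(x\in B)\le1$ does no harm, as this bound is not positive.

We add the gain from Lemma \ref{l:core}, in which now $\sigma=(1+O(N^{-1/2}))/N$. Up to $O(N^{-11/10+o(1)})$, the sum is at least
\[
\frac{W-\big(r+\sqrt{W-V}\big)^2}{2N}\ \ge\ \frac{V}{2LN}\ \ge\ N^{-1-o(1)}.
\]
The first inequality holds because $u\mapsto(u+\sqrt{W-V})^2$ is convex and equals $W-V$ at $0$ and $W$ at $\sqrt W-\sqrt{W-V}$.

So, for $N\ge N_0$, representative pilots again contribute a positive amount, and the others cost at most $2$. Inequality \eqref{e:budget} applies unchanged and shows that the guarded estimator is safe.

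\subsection{When the Proposal Is Accepted}

Let $P$ be regular and $M\ge N^2$. Then $r=O_P(1)$ and $\sqrt N(\beta_1-\beta^*)=O_P(1)$. A proposal with $\sqrt N|\beta_\pr-\beta^*|\to\infty$ is therefore rejected with probability tending to one.

Next suppose that $P=p_{\theta^*}$ and $\sqrt N(\beta_\pr-\beta^*)\to0$ in probability. Let $F=E\Cov(f\mid x)$, which is positive definite, and let $H^{ff}$ be the $f$-block of $H^{-1}$. We have
\[
\Cov T=H,\qquad H-\Cov m=\operatorname{diag}(0,F).
\]
The eigenvalues $\lambda_j$ of $H^{ff}F$ therefore lie in $(0,1]$. They are the fractions of missing information \cite{dlr} of an unlabeled object. Put $\lambda=\max_j\lambda_j$ and $\ell=\sum_j\lambda_j$.

By \eqref{e:VW}, $W\to J$ and $W-V\to\ell$, so that $r\to\sqrt J-\sqrt\ell$. By Theorem \ref{t:eff}, $\sqrt N(\beta_1-\beta^*)$ has limiting covariance $H^{ff}FH^{ff}$. Minimizing over the $\gamma$-block gives $|D|_{\tilde H}=|\beta_\pr-\beta_1|_{(\tilde H^{ff})^{-1}}$. Consequently,
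\[
N|D|^2_{\tilde H}\ \Rightarrow\ \sum_j\lambda_j\zeta_j^2,
\]
with $\zeta_j$ independent standard normal variables. The square root of this sum is a $\sqrt\lambda$-Lipschitz function of $\zeta$ with mean at most $\sqrt\ell$, so Gaussian concentration bounds its tail. We have arrived at the main result.

\begin{thm}\label{t:em}
For every proposal, the guarded estimator has the following properties.
\begin{enumerate}
\item For all $N,M\ge1$ and all $P$ with $E|h|<\infty$, we have $\int\Gamma\,dP\ge0$. The inequality is strict unless $h(x)$ is almost surely constant.
\item Let $P$ be regular, $M\ge N^2$, and $\sqrt N|\beta_\pr-\beta^*|\to\infty$ in probability. Then, with probability tending to one, it equals the efficient estimator of Theorem \ref{t:eff}.
\item Let $P=p_{\theta^*}$, $M\ge N^2$, and $\sqrt N(\beta_\pr-\beta^*)\to0$ in probability. Then the probability that it accepts the proposal tends to $1-\alpha$, where
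\[
\alpha=\Pr\Big(\sum_j\lambda_j\zeta_j^2>(\sqrt J-\sqrt\ell)^2\Big)\ \le\ \exp\Big(-\frac{(\sqrt J-2\sqrt\ell)_+^2}{2\lambda}\Big).
\]
\end{enumerate}
\end{thm}

\subsection{No Safe Learner Can Always Follow}

Consider any safe learner. It may return arbitrary densities, use any number of unlabeled points, and even know the feature distribution. Fix $P_0=p_{\theta^*}$ and a sequence $\epsilon_N\to0$. Let $\mathcal E_N$ be the event that
\[
\int\sum_y\big|p_\se(y\mid x)-P_0(y\mid x)\big|\,dP_0(x)\le\frac{\epsilon_N}{\sqrt N},
\]
and put $\alpha'=\liminf P_0(\mathcal E_N^c)$. Under part 3 of Theorem \ref{t:em}, the guarded estimator has $\alpha'\le\alpha$ if $\epsilon_N$ decreases slowly enough. We derive a lower bound on $\alpha'$ by perturbing the labels only.

Take a bounded function $\varphi(x,y)$ with $E_0[\varphi\mid x]=0$ and $E_0\varphi^2=1$, and let $\lambda_\varphi=|E_0\varphi T|^2_{H^{-1}}$. This can be made arbitrarily close to $\lambda$. Indeed, $\varphi=a\cdot(f-E_0[f\mid x])$ with $a^TFa=1$ gives $a^TFH^{ff}Fa$, whose maximum is $\lambda$, and we may truncate to $\{|h|\le b\}$ and rescale.

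For $s>0$, let $P_N=(1+s\varphi/\sqrt N)P_0$ and $\tau_N=E_{P_N}T$. The features have the same distribution under $P_N$ and $P_0$, and
\[
\KL(P_N\|P_0)=\frac{s^2+o(1)}{2N},\qquad \KL(p_{\theta(\tau_N)}\|P_0)=\frac{s^2\lambda_\varphi+o(1)}{2N}.
\]

We first evaluate the supervised learner when the data come from $P_N$. As $\log(P_0/p_\su)$ is affine in $T$,
\[
\KL(P_N\|p_\su)=\KL(P_N\|P_0)-\KL(p_{\theta(\tau_N)}\|P_0)+\KL(p_{\theta(\tau_N)}\|p_\su).
\]
On the event $|\tau_\su-\tau_N|\le N^{-1/4}$, the last term equals $(\frac12+o(1))|\tau_\su-\tau_N|^2_{H^{-1}}$. The complement of this event has negligible probability, since all moments of $T$ are bounded uniformly in $N$. Furthermore, the last term is at most $(\theta_\su-\theta(\tau_N))\cdot(\tau_\su-\tau_N)$, whose second moment is polynomial in $N$ by (A2). Its expectation is thus $(J+o(1))/(2N)$, and
\begin{equation}\label{e:suprisk}
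2N\,E\KL(P_N\|p_\su)\to s^2-s^2\lambda_\varphi+J.
\end{equation}

For the semi-supervised learner, let $Q$ have the feature distribution of $P_0$ and the posterior of $p_\se$. By the chain rule and the variational formula for the divergence,
\[
\KL(P_N\|p_\se)\ \ge\ \KL(P_N\|Q)\ \ge\ \KL(P_N\|P_0)-\log\Big(1+\frac{s}{\sqrt N}E_Q\varphi\Big).
\]
On $\mathcal E_N$, we have $E_Q\varphi=o(N^{-1/2})$, so the right-hand side is $(s^2+o(1))/(2N)$. Off $\mathcal E_N$, the divergence is nonnegative. Safety at $P_N$ and \eqref{e:suprisk} now force
\begin{equation}\label{e:force}
s^2\big(\lambda_\varphi-P_N(\mathcal E_N^c)\big)\le J+o(1).
\end{equation}

The log-likelihood ratio of the entire training set under $P_N$ and $P_0$ involves only the $N$ labeled points. Under $P_0$, it converges to $\mathcal N(-s^2/2,s^2)$. Along a subsequence attaining $\alpha'$, the Neyman--Pearson lemma therefore gives $\limsup P_N(\mathcal E_N^c)\le\Phi(\Phi^{-1}(\alpha')+s)$, with $\Phi$ the standard normal distribution function. Inserting this in \eqref{e:force} and letting $\lambda_\varphi\to\lambda$, we find
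\[
s^2\big(\lambda-\Phi(\Phi^{-1}(\alpha')+s)\big)\le J\qquad\text{for all }s>0.
\]
This excludes $\alpha'=0$. Choosing $s=-\Phi^{-1}(\alpha')-C$, whenever that is positive, proves the converse to Theorem \ref{t:em}.

\begin{thm}\label{t:low}
For every safe learner, every $\theta^*$, and every $C$ with $\Phi(-C)<\lambda$,
\[
\alpha'\ \ge\ \Phi\Big(-C-\sqrt{\frac{J}{\lambda-\Phi(-C)}}\Big)\ >\ 0.
\]
\end{thm}

Consider a sequence of models with $\ell/J\to0$, $J\to\infty$, and $\lambda$ bounded away from zero. Taking $C=J^{1/4}$ shows that Theorems \ref{t:em} and \ref{t:low} match. The smallest probability with which a safe learner misses the oracle's accuracy is
\begin{equation}\label{e:sharp}
\exp\Big(-(1+o(1))\frac{J}{2\lambda}\Big).
\end{equation}

\section{MCPL and the Example of LDA}\label{s:lda}

\subsection{The MCPL Classifier}

In our notation, MCPL maximizes $\min_qCL(\theta,q)$, where
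\[
CL(\theta,q)=(\theta-\theta_\su)\cdot\tau_q-A(\theta)+A(\theta_\su).
\]
Here $\tau_q$ is the regularized average of $T$ over the full training set, with soft labels $q$ on $U$.

\begin{prop}\label{p:mcpl}
Let $P$ be regular, with a positive density with respect to the model's base measure, and let $M/n\to\rho>0$. With probability tending to one, MCPL has exactly the posterior of the supervised estimate.
\end{prop}

To verify this, note that the $h$-block of $\tau_q$ does not depend on $q$. By the implicit function theorem, with probability tending to one there is a $\theta^\circ=(\gamma^\circ,\beta_\su)$ that has this block as its mean of $h$, and $\theta^\circ\to\theta^*$ in probability.

As $q$ varies, the average of $f$ over $U$ fills a convex set with support function
\[
a\mapsto\frac1M\sum_{i>N}\max_ya\cdot f(x_i,y).
\]
This converges uniformly on the unit sphere to $E\max_ya\cdot f(x,y)$. The limit strictly exceeds $a\cdot Ef$, because $P$ has a positive density and $a\cdot f$ is not free of $y$. With probability tending to one, the attainable $f$-blocks of $\tau_q$ thus cover a fixed ball around $Ef$, so that $\tau_{q^\circ}=\nabla A(\theta^\circ)$ for some $q^\circ$.

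Since $\theta^\circ-\theta_\su$ has $\beta$-block zero, $CL(\theta^\circ,q)$ does not depend on $q$. For any $\theta\ne\theta^\circ$, strict concavity then gives
\[
\min_qCL(\theta,q)\le CL(\theta,q^\circ)<CL(\theta^\circ,q^\circ)=\min_qCL(\theta^\circ,q).
\]
So $\theta^\circ$ is the MCPL estimate, which proves the proposition. It does not conflict with the experiments in \cite{loog}, which use only $2d+K$ labels.

\subsection{Error Rates}

Take two equiprobable Gaussian classes with a common covariance and Mahalanobis distance $2u>0$. In suitable coordinates, $y=\pm1$ and $x\mid y\sim\mathcal N(yue_1,\mathrm{Id})$. Write $f=y(1,x)$ and $\beta=(\beta_{(0)},\dots,\beta_{(d)})$. The classifier is the sign of $\beta\cdot(1,x)$, and $J=d(d+3)/2+d+1$.

The matrix $H^{ff}$ is the asymptotic covariance of the supervised estimate of $\beta$. The delta method, applied to the class proportions, means, and covariance, gives
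\[
H^{ff}=\operatorname{diag}(1+u^2,\ 1+2u^2,\ 1+u^2,\dots,1+u^2).
\]
The matrix $F=E[\operatorname{sech}^2(ux_1)(1,x)(1,x)^T]$ is diagonal too. The $\lambda_j$ are therefore
\[
e=(1+u^2)E\operatorname{sech}^2(ux_1)\quad(d\text{ times}),\qquad (1+2u^2)E[x_1^2\operatorname{sech}^2(ux_1)]\quad(\text{once}).
\]
Their maximum $\lambda$ does not depend on $d$. Near $\beta^*$, the error rate exceeds the Bayes error by
\[
\frac{\Phi'(u)}{2u}\Big(\beta_{(0)}^2+\sum_{j\ge2}\beta_{(j)}^2\Big)+o(|\beta-\beta^*|^2).
\]

For supervised LDA, $N$ times the excess error thus converges in distribution to a multiple of a $\chi^2_d$ variable. By Proposition \ref{p:mcpl}, MCPL has the same limit.

For the pointwise safe estimator of Theorem \ref{t:eff}, the covariance of $\beta$ is $(1-\rho)H^{ff}+\rho H^{ff}FH^{ff}$. The limit is therefore multiplied by $1-\rho+\rho e$. The number $e$ is Efron's efficiency of logistic regression relative to LDA \cite{efron}. It equals about $0.90$, $0.64$, and $0.34$ at distances $2$, $3$, and $4$, and it tends to zero as the classes separate. With $\rho=1$, this estimator improves on LDA by the very factor by which LDA improves on logistic regression.

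For the guarded estimator under part 3 of Theorem \ref{t:em}, the excess error is $o_P(1/N)$ on an event of limiting probability $1-\alpha$. As $\ell\le d+1$, \eqref{e:sharp} applies, and
\[
\alpha=\exp\Big(-(1+o(1))\frac{d^2}{4\lambda}\Big)\qquad(d\to\infty)
\]
has the best exponent that any safe learner can achieve. Using only $\lambda\le1$, Theorem \ref{t:em} gives $\alpha<10^{-9}$ already for $d=20$.

\section{Discussion}\label{s:disc}

\subsection{What Is and Is Not Guaranteed}

As in \cite{loog}, the guarantee concerns the joint log-likelihood. Our statements about error rates are asymptotic. If the model is wrong by an amount of order $N^{-1/2}$, the guarded estimator may accept a proposal that classifies worse than the supervised solution, though by no more than its gain in likelihood permits. A user who wants to risk less can take any smaller radius $r$, determined by the pilot, without losing safety.

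The limit in \eqref{e:sharp} takes $N\to\infty$ before $J\to\infty$. We have made no attempt to keep $N_0$ small, and our proof makes it very large. Below $N_0$, both estimators reduce to that of Theorem \ref{t:base}, which improves the likelihood but not the classifier. The results therefore establish what is possible. We report no experiments, and useful constants remain to be found.

\subsection{Other Classifiers}

Theorem \ref{t:base} covers mixtures, but the later theorems use that the fitted mean of $T$ is linear in the data. Extending them to mixtures is open. For QDA and naive Bayes, Theorems \ref{t:eff}--\ref{t:low} hold as stated. The classifier then accounts for a fixed fraction of the parameters, however, and the exponents of the upper and lower bounds need not agree. Finally, the guarded estimate is pieced together from two members of the model, each suitably scaled. We do not know the optimal exponent for learners that must return a single member.

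\section{Conclusion}\label{s:conc}

For likelihood-based classifiers, the label-free part of the model supplies a gain from unlabeled data that requires no assumptions. This gain suffices to make an efficient estimator exactly safe at every test point. It also lets a safe learner follow EM when the model is right, in the case of LDA with a failure probability that is exponentially small in $d^2$ and has the optimal exponent.

\end{document}
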